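# What Ranks Are Worth: Minimax Rates for Rank-Based Transfer in Black-Box Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-based transfer methods discard the values in a source dataset and keep only their order. This makes them immune to monotone distortion, but it also loses information. We determine how much, for an $s$-smooth function evaluated without noise at $n$ random points in dimension $d$. Under growth and density conditions, the minimax Kendall error for learning its order from the ranks is $\max\{n^{-s/d},\,n^{-2s/(s+d)}\}$. Ranks are therefore as good as values exactly when $s\le d$, and $n$ offline ranks are worth $n^{\min\{1,\,2d/(s+d)\}}$ adaptive online evaluations. Near the optimum the loss begins much earlier. For every $s>2$, the minimax regret at a nondegenerate optimum is $n^{-4(s-1)/(s+2d-2)}$. This is polynomially better than the best sample and polynomially worse than what values allow. Without a growth condition, no rank-based method improves on the rate of the best sample, however large $s$ is. All three rates are sharp up to constant factors.

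## 1. Introduction

Bayesian Optimization (BO) is the standard tool for expensive black-box problems, and its first evaluations are made with almost no information. Transfer Bayesian Optimization (TBO) supplies information from datasets collected on related source tasks.

Source and target objectives often have different units, scales and even signs. For this reason RA-TBO (Anonymous, 2026) trains its source surrogates offline with ranking losses and combines them online with a value-based model of the target. Its authors acknowledge that ranks carry less information than values, and argue that a large source dataset makes them sufficient. Their analysis treats the learned source model as accurate, so this premise is not examined. It raises two questions. How well do the ranks of a finite dataset determine the order of the whole search space? How well do they determine the optimum?

We answer both in the noiseless smooth setting (Table 1). The answers differ: when $2<s\le d$, ranks learn the global trend at the full value-based rate, yet lose a polynomial factor at the optimum.

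*Table 1.* Minimax rates from $n$ offline points. The last column is new.

| Goal | From values | From ranks |
|---|---|---|
| Kendall error | $n^{-s/d}$ | $\max\{n^{-s/d},n^{-2s/(s+d)}\}$ |
| Regret, quadratic growth ($s>2$) | $n^{-2(s-1)/d}$ | $n^{-4(s-1)/(s+2d-2)}$ |
| Regret, no growth condition ($s\ge2$) | at most $(\log n/n)^{s/d}$ | $n^{-2/d}$ |

Our contributions are the following.

1. We find the minimax Kendall error for every combination of $n$ offline ranks and $T$ adaptive online evaluations. Every surrogate in the model class that fits the ranks attains the optimal offline rate.
2. We find the minimax regret for locating a nondegenerate optimum from ranks. It is attained by maximizing any such surrogate.
3. We prove that, when peaks may compete, smoothness beyond second order is of no use to a rank-based method that must name one point.

## 2. Related Work

Ordinal information enters TBO through ranking-weighted ensembles (Feurer et al., 2018), quantile transformations (Salinas et al., 2020) and rank-trained surrogates (Anonymous, 2026). Lin et al. (2026) prove regret bounds that improve with the source sample size, using source values and an additive model. Lee et al. (2026) find empirically that agreement near the optimum matters more than global correlation. Ranking has also been proposed as a basis for offline optimization (Tan et al., 2025; Lyu et al., 2026) and for sequential optimization (Malherbe & Vayatis, 2016).

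The closest nonparametric result is due to Xu et al. (2020). They estimate a Hölder function of smoothness $s\le1$ from the exact ranking of $n$ random points and $m$ noisy labels, with squared error $\tilde O(m^{-2/3}+n^{-2s/d})$. Their method extends ranks by nearest neighbors, and at that smoothness ranks incur no loss in $n$. The transitions found here occur at $s=2$ and $s=d$. The general fast rates for empirical ranking risk minimization (Clémençon et al., 2008) stop at order $1/n$, which our rate beats whenever $s>d$.

Errors below $1/n$ are known in finite-dimensional problems. Pan et al. (2026) recover a gradient direction to accuracy $\epsilon$ from a ranking of $\tilde O(d+\sqrt{d/\epsilon})$ points. Their proof uses disjoint pairs of nearly tied points and the failure exponent $\min\{n,n^2\epsilon\}$, both of which appear below. Ellenberg & Jain (2019) study related rates for ordinal embedding. The additional difficulty here is that both the function and the monotone link between it and the surrogate are infinite-dimensional.

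The value-based rates in Table 1 follow from standard sampling inequalities (Narcowich et al., 2005; Krieg & Sonnleitner, 2024). Our proofs also use the $\epsilon$-net argument (Haussler & Welzl, 1987), a recursion in the style of good-$\lambda$ inequalities (Burkholder & Gundy, 1970), and the hypercube method of Assouad (1983).

## 3. Problem Formulation and Background

This section defines the data, the losses and the function classes. Appendix A lists the notation.

Let $\mathcal X=[0,1]^d$ with $d\ge2$, and let $X_1,\dots,X_n$ be independent uniform points. A method **with ranks** sees these points and the order of $f(X_1),\dots,f(X_n)$. A method **with values** also sees the numbers $f(X_i)$. Methods may be randomized. One may take $f$ to be a source task. One may also take $f$ to be the target, with the offline data coming from a source $\psi\circ f$ for an unknown increasing $\psi$. If $\psi$ may be decreasing, two target evaluations reveal the sign.

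**Losses.** For independent uniform $X,X'$, the Kendall error is
$$D(f,g)=\mathbb P\{(f(X)-f(X'))(g(X)-g(X'))\le0\}.$$
In the absence of ties, Kendall's coefficient is $\tau(f,g)=1-2D(f,g)$. The regret of a point $\hat x$ is $\max f-f(\hat x)$.

**Smoothness.** Fix $s>1$ and put $\ell=\lceil s\rceil-1$. The Hölder norm $\|f\|_s$ is the largest sup norm of a derivative of order at most $\ell$, plus the largest $(s-\ell)$-Hölder seminorm $[f]_s$ of a derivative of order $\ell$.

**Classes.** Fix growth orders $\alpha_+,\alpha_-\in[1,\min\{s,d\}]$. The class $\mathcal F(L)$ consists of the $f$ with $\|f\|_s\le L$ for which there are points $x^+,x^-$ such that, for both signs,
$$L^{-1}|x-x^\pm|^{\alpha_\pm}\le\pm\big(f(x^\pm)-f(x)\big)\le L|x-x^\pm|^{\alpha_\pm},\tag{1}$$
$$p_f(t)\le L\,|t-f(x^\pm)|^{d/\alpha_\pm-1}.\tag{2}$$
Here $p_f$ is the density of $f(X)$, which is assumed to exist. Condition (1) is a two-sided growth condition at the maximum and the minimum. Condition (2) is a margin condition: the density is bounded, and near each extreme it decays at the rate that corresponds to (1).

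We assume that $\mathcal F(L)$ is nonempty for some $L$. For large $L$, the class with $\alpha_\pm=1$ contains any given linear function with nonzero coefficients. For $d\ge3$, the class with $\alpha_\pm=2$ contains any given smooth Morse function whose global maximum and minimum are unique and interior. Any number of local optima is allowed.

For optimization we use two classes with no density condition. The class $\mathcal H(L)$ consists of the $f$ with $\|f\|_s\le L$ that have a maximizer $x_f$ at distance at least $1/L$ from $\partial\mathcal X$. Its subclass $\mathcal P(L)$ also requires $f(x_f)-f(x)\ge|x-x_f|^2/L$ for all $x$.

The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $s,d,L,\alpha_\pm$. Lower bounds assume that $L$ exceeds a constant depending on $s,d,\alpha_\pm$.

## 4. Rank Interpolation

This section gives the intuition for the rates and describes the method that attains them.

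### 4.1. Motivation

Add to $f$ a bump of width $h$ and height $h^s$. Values detect the bump once it contains a sample point, which requires $nh^d\gtrsim1$. Ranks detect it only if that point also overtakes another one. Consecutive sample values are about $1/n$ apart, so the expected number of detections is about
$$\Delta=nh^d\min\{1,nh^s\}.$$
Solving $\Delta=1$ for $h^s$ gives the first rate in Table 1. The overtaken point can lie anywhere along the same level set, so comparisons between distant points are essential.

At the optimum the level sets are small, and the points in the bump can overtake only one another. The count falls to $(nh^d)^2h^{s-2}$, which gives the second rate.

These counts are heuristic. The main work is to show that no combination of bumps, scales and monotone reparametrizations escapes detection more effectively.

### 4.2. Surrogate Model

Call $g$ **consistent**, written $g\sim f$, if $f(X_i)<f(X_j)$ implies $g(X_i)\le g(X_j)$.

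> **Algorithm 1** Rank Interpolation
>
> **Input:** points $X_1,\dots,X_n$, their ranks, and a class $\mathcal F(L)$ or $\mathcal P(L)$.
>
> Choose any consistent $\hat g$ in the class.
>
> **Return:** the surrogate $\hat g$ and its maximizer.

The function $f$ itself is always feasible. Our bounds hold for all feasible choices simultaneously, so they apply to any training procedure that fits the ranks within the class.

## 5. Theoretical Analysis

This section states the three results. The proofs are in Appendices B–E.

### 5.1. Minimax Rate for Learning the Order

Define
$$n_{\rm eff}=n^{\min\{1,\,2d/(s+d)\}},\qquad\delta_n=n_{\rm eff}^{-s/d}=\max\{n^{-s/d},n^{-2s/(s+d)}\}.$$

**Theorem 5.1** (The Value of Ranks). *Let $s>1$, $n\ge1$ and $T\ge0$.*

1. ***Uniform bound.*** *For every $f\in\mathcal F(L)$,*
$$\mathbb E\sup_{g\in\mathcal F(L),\ g\sim f}D(f,g)\lesssim\delta_n.$$
2. ***Exchange rate.*** *Among methods with ranks that may also evaluate $f$ exactly at $T$ adaptively chosen points,*
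$$\inf_{\hat g}\sup_{f\in\mathcal F(L)}\mathbb E\,D(f,\hat g)\asymp(n_{\rm eff}+T)^{-s/d}.$$
*With values in place of ranks, the rate is $(n+T)^{-s/d}$.*

For $s\le d$, discarding the values costs only a constant factor. For $s>d$, matching $n$ values takes about $n^{(s+d)/(2d)}$ ranks. Online calibration cannot improve the rate until $T$ exceeds the order of $n_{\rm eff}$, at which point the online data alone do as well.

The theorem also applies to a target $F$ with arbitrary correlation to the source $f$. If $F(X)$ has no atoms, then $|\tau(\hat g,F)-\tau(f,F)|\le2D(f,\hat g)$. The surrogate thus reproduces the source's correlation with every such target to expected accuracy $O(\delta_n)$. The proof is in Appendix C.

### 5.2. Locating the Optimum

**Theorem 5.2** (Nondegenerate Optimum). *Let $s>2$. Among methods with ranks and no online evaluations,*
$$\inf_{\hat x}\sup_{f\in\mathcal P(L)}\mathbb E\,[\max f-f(\hat x)]\asymp n^{-4(s-1)/(s+2d-2)},$$
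*and Algorithm 1 attains this rate. With values, the rate is $n^{-2(s-1)/d}$. The same rates hold for $\mathbb E|\hat x-x_f|^2$.*

The best sample has expected regret of order $n^{-2/d}$ on this class, and
$$\frac2d<\frac{4(s-1)}{s+2d-2}<\frac{2(s-1)}d.$$
Maximizing a rank-trained surrogate therefore gives a polynomially better starting point than the top source samples that RA-TBO uses as anchors. It still falls polynomially short of a value-based surrogate, in every dimension. The proof is in Appendix D.

### 5.3. Competing Peaks

**Theorem 5.3** (Saturation). *Let $s\ge2$. Among methods with ranks and no online evaluations,*
$$\inf_{\hat x}\sup_{f\in\mathcal H(L)}\mathbb E\,[\max f-f(\hat x)]\asymp n^{-2/d},$$
*and the best sample attains this rate. With values, the minimax regret is $O((\log n/n)^{s/d})$.*

The growth condition in Theorem 5.2 therefore cannot be dropped. The obstruction is that ranks cannot accurately compare the height of a sharp peak with that of a flat one. The proof is in Appendix E.

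## 6. Conclusion

Ranks suffice for learning the global trend exactly when the smoothness is at most the dimension. For locating the optimum, they lose a polynomial factor as soon as $s>2$. This supports rank-based source models for global guidance in high dimension. It also gives a reason to retain source values near the optimum when those values are themselves smooth.

The results are information-theoretic. They assume exact ranks, uniform design and fixed dimension, and we do not give an efficient implementation of Algorithm 1.

## Impact Statement

This work is theoretical, and we foresee no direct societal consequences.

## A. Table of Notations

| Notation | Description |
|---|---|
| $s,\ \ell$ | Smoothness, and the Taylor degree $\lceil s\rceil-1$ |
| $g\sim f$ | $g$ is consistent with the observed ranks of $f$ |
| $\delta_n=n^{-\gamma}$ | The rate in Theorem 5.1, with $\gamma=\min\{s/d,\,2s/(s+d)\}<2$ |
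| $\mathcal B(L)$ | Functions on $\mathcal X$ with Hölder norm at most $L$ and $p_f\le L$ |
| $\mathrm{vol}$ | Lebesgue measure in the relevant dimension |
| Reversed pair | $(x,x')$ with $f(x)<f(x')$ and $g(x)\ge g(x')$ |
| $\eta$-dense | Every point of $\mathcal X$ is within $\eta$ of a sample point |

## B. Preliminary Lemmas

### B.1. Conventions

Expectations of suprema may be read as outer expectations. We use the following standard facts.

- On a cube of side $h$, a function is within $C[f]_sh^s$ of its Taylor polynomial of degree $\ell$.
- On $\mathcal X$, we have $\|f\|_s\lesssim\sup|f|+[f]_s$.
- Since $s>1$, bounds on Hölder norms are preserved by products, by compositions, and by inverting maps whose Jacobian is bounded away from zero.
- A polynomial of degree $\ell$ on a cube $Q$ of side $h$ satisfies Markov's inequality $|\nabla P|\le Ch^{-1}\sup_Q|P|$.

The sample fails to be $\eta$-dense with probability at most $C\eta^{-d}e^{-cn\eta^d}$. If $g\sim f$, some sample point is best for both $f$ and $g$.

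A supremum over consistent functions can only decrease when points are added. Also, a Poisson variable of mean $n/2$ is at most $n$ with probability at least $1/2$. So in the upper bounds of Appendices C.1–C.4 and D.1 we may take the sample to be a Poisson process of intensity $n$, at the cost of a constant factor.

### B.2. Three Lemmas

**Lemma B.1** (Close Pairs). *If $p_g\le L$ and $e\ge0$, then*
$$\mathrm{vol}\{(x,x'):|g(x)-g(x')|\le e(x)+e(x')\}\le8L\int e.$$

*Proof.* If $e(x')\le e(x)$, then $g(x')$ lies in an interval of length $4e(x)$ determined by $x$. Integrate over $x$, and add the symmetric case. ∎

**Lemma B.2** (Sampling Inequality). *There is an integer $K_0$ with the following property. Suppose that $\|r\|_s\le2L$, and that $r$ has a zero in each of the $K_0^d$ congruent subcubes of a cube $Q$ of side $h$. Then $|r|\lesssim h^s$ and $|\nabla r|\lesssim h^{s-1}$ on $Q$.*

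*Proof.* Let $P$ be the Taylor polynomial of $r$ at a point $x\in Q$. It is $O(h^s)$ at the zeros. For large $K_0$, Markov's inequality shows that $\sup_Q|P|$ is at most twice its largest absolute value at the zeros. Hence $|r(x)|=|P(x)|\lesssim h^s$ and $|\nabla r(x)|=|\nabla P(x)|\lesssim h^{s-1}$. ∎

For fixed $x$, let $H(x)$ be the side of the smallest dyadic cube containing $x$ whose $K_0^d$ subcubes all contain sample points. Put $H(x)=1$ if there is none. Then $\mathbb P(H(x)>h)\le Ce^{-cnh^d}$. Taking suprema over all $r$ that vanish on the sample and have $\|r\|_s\le2L$, we obtain
$$\mathbb E\sup_r|r(x)|\lesssim n^{-s/d},\qquad\mathbb E\sup_r|\nabla r(x)|^2\lesssim n^{-2(s-1)/d}.\tag{3}$$

**Lemma B.3** ($\epsilon$-Nets for Independent Trials). *Let $W_1,W_2,\dots$ be finitely many independent trials, each returning either a point of a space $\mathcal S$ or nothing. Put $\Lambda(A)=\sum_i\mathbb P(W_i\in A)$. Consider a countable family of sets with VC dimension at most $V\ge1$. For $\lambda\ge8$, the probability that some member $A$ with $\Lambda(A)\ge\lambda$ contains no $W_i$ is at most*
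$$2^{1-\lambda/2}\,\big(e+2e\Lambda(\mathcal S)/V\big)^V.$$

*Proof.* Let $(W_i')$ be an independent copy. By Chebyshev's inequality, a set with $\Lambda(A)\ge\lambda$ contains at least $\lambda/2$ of the $W_i'$ with probability at least $1/2$. So the probability in question is at most twice the probability that some member contains no $W_i$ and at least $\lambda/2$ of the $W_i'$.

Swap each pair $W_i,W_i'$ independently with probability $1/2$, which preserves the joint law. Let $N$ be the total number of points returned. By Sauer's lemma, the family has at most $\sum_{j\le V}\binom Nj$ traces on these points. A trace with at least $\lambda/2$ points falls entirely on the primed side with probability at most $2^{-\lambda/2}$. Finally, with $y=2\Lambda(\mathcal S)$, we have $\mathbb E\binom Nj\le y^j/j!$ and $\sum_{j\le V}y^j/j!\le(e+ey/V)^V$. ∎

## C. Proof of Theorem 5.1

We first show that, away from the extreme levels, every consistent $g$ is close to a function of $f$. We then convert this into a bound on reversed pairs, and reach the extreme levels by rescaling.

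In Appendices C.1–C.3, fix $f\in\mathcal B(L)$ and $\omega>0$, and let $I=[\min f+\omega,\max f-\omega]$. Constants may depend on $\omega$.

### C.1. Charts and Near Ties

**Lemma C.1** (Chart). *There is a constant $b>0$ such that every $t_0\in I$ has an injective map*
$$\Gamma:J\times Z\to\mathcal X,\qquad J=[t_0-b,t_0+b],\quad Z=[0,1]^{d-1},$$
*with $f(\Gamma(t,z))=t$, $\|\Gamma\|_s\le C$ and $|\det D\Gamma|\asymp1$.*

*Proof.* Since $f$ is Lipschitz, there are two balls of radius $c$, at distance at least $c$ from $\partial\mathcal X$, with $f<t_0-\omega/2$ on one and $f>t_0+\omega/2$ on the other. Let $\mathcal K$ be their convex hull. For $\eta<\omega/2$, let $\sigma_\eta$ be the maximum of $|\nabla f|$ on $\mathcal K\cap\{|f-t_0|\le\eta\}$.

Every line parallel to the axis of $\mathcal K$ that meets the balls spends length at least $2\eta/\sigma_\eta$ in this set. The set has volume at most $2L\eta$, so $\sigma_\eta\ge c$. Letting $\eta\to0$ gives a point $x_0\in\mathcal K$ with $f(x_0)=t_0$ and $|\nabla f(x_0)|\ge c$.

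The gradient is Hölder continuous, so one partial derivative, say $\partial_1f$, has absolute value at least $c$ on a cube of constant side about $x_0$. There the map $x\mapsto(f(x),x_2,\dots,x_d)$ is injective, and its image contains a box of constant size centered at the image of $x_0$. Invert it on that box and rescale the last $d-1$ coordinates. ∎

Fix such a chart. For $f(x)\in J$, define
$$R_g(x,z)=g(x)-g(\Gamma(f(x),z)).$$
This measures the variation of $g$ along a level set of $f$. The point $x$ need not lie in the chart, and it may be a critical point of $f$. Write $J^{(k)}=[t_0-b/k,\,t_0+b/k]$.

**Lemma C.2** (Near Ties). *Let $0<w\le\min\{1/n,b/4\}$, and fix a sign. From the Poisson sample and auxiliary randomness one can construct independent trials $W_i$ in $\{f\in J\}\times Z$ with the following properties.*

1. *The measure $\Lambda$ has total mass $O(n^2w)$, and $\Lambda\asymp n^2w\cdot\mathrm{vol}$ on $\{f\in J^{(2)}\}\times Z$.*
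2. *Every $g\sim f$ with $\|g\|_s\le L$ satisfies $\pm R_g(W_i)\le C_1w$ at every returned point.*

*Proof.* Split the sample into two independent Poisson processes of intensity $n/2$. Pull the second back by $\Gamma$, and thin it to constant intensity $cn$ on $J\times Z$.

Let $I_i=[iw,(i+1)w)$, and make one trial for each $I_i$ that meets $J^{(2)}$. Then $I_{i\pm1}\subset J$. Choose uniformly a point $x$ of the first process with $f(x)\in I_i$, and a point $(t,z)$ of the second with $t\in I_{i+1}$. Return $(x,z)$ if both exist.

The trials use disjoint regions of each process, so they are independent. Let $v_i=\mathrm{vol}\{f\in I_i\}\le L/n$. On $\{f\in I_i\}\times Z$, trial $i$ has constant density
$$v_i^{-1}(1-e^{-nv_i/2})(1-e^{-cnw})\asymp n^2w.$$
Since $f(x)<t<f(x)+2w$, consistency gives
$$g(x)\le g(\Gamma(t,z))\le g(\Gamma(f(x),z))+C_1w.$$
For the other sign, use $I_{i-1}$. ∎

### C.2. Consistent Functions Are Nearly Functions of $f$

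**Proposition C.3** (Rigidity). *With the supremum taken over $g\sim f$ such that $\|g\|_s\le L$,*
$$\mathbb E\sup_g\int_{\{f\in J^{(4)}\}}\int_Z|R_g(x,z)|\,dz\,dx\lesssim\delta_n.$$

*Proof.* Let $q\ge2$ be a constant integer, chosen in Step 2. Put $h_j=q^{-j}$ and $u_j=h_j^s$. Choose $K$ so that $f$ oscillates by at most $Kh$ on any cube of side $h$. Let $j_0$ be the least $j\ge0$ with $Kh_j\le b/4$ and $u_j\le b/4$. For $j\ge j_0$, define
$$J_j=[t_0-b/2+Kh_j,\ t_0+b/2-Kh_j]\supset J^{(4)},$$
$$a_j(g)=\mathrm{vol}\{(x,z):f(x)\in J_j,\ |R_g(x,z)|>u_j\},$$
$$\Delta_j=\min\{n^2h_j^{s+d},\,nh_j^d\}.$$
We claim that if $j>j_0$ and $\Delta_j\ge1$, then with probability at least $1-4e^{-\sqrt{\Delta_j}}$, all the functions $g$ satisfy
$$a_{j-1}(g)\le C_*\Delta_j^{-1/2}a_j(g)+Ce^{-\sqrt{\Delta_j}}.\tag{4}$$
In Steps 1–3 we drop the index from $h_j,u_j,\Delta_j$.

**Step 1: Sparse approximation.** Partition $\mathcal X$ into $m=h^{-d}$ cells of side $h$. Call a cell *relevant* if it meets $\{f\in J_{j-1}\}$. Since $h_{j-1}-h_j\ge h$, relevant cells lie in $\{f\in J_j\}$.

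By Fubini's theorem there is $z_0$, depending on $g$, such that $r=R_g(\cdot,z_0)$ satisfies
$$\mathrm{vol}\{x:f(x)\in J_j,\ |r(x)|>u\}\le a_j(g).$$
The points $x$ and $\Gamma(f(x),z)$ have the same $f$-value, so
$$R_g(x,z)=r(x)-r(\Gamma(f(x),z)).\tag{5}$$

On each relevant cell $Q$, the function $r$ has bounded Hölder norm. So there is a polynomial $P_Q$ of degree at most $\ell$, with rational coefficients, such that $|r-P_Q|\le C_0u$ on $Q$. Call $Q$ *active* if $\sup_Q|P_Q|>2(C_0+1)u$.

By Markov's inequality, $|P_Q|$ is at least half its supremum on a part of $Q$ of volume $ch^d$. In an active cell, $|r|>u$ on that part. Hence the number $k$ of active cells satisfies
$$k/m\le Ca_j(g).\tag{6}$$
Let $P$ equal $P_Q$ on each active cell, and zero elsewhere. Then $|r-P|\le C_2u$ on all relevant cells, where $C_2=3C_0+2$.

**Step 2: Sets that miss the near ties.** Define
$$A_P^\pm=\big\{(x,z):f(x)\in J_{j-1},\ \pm\big[P(x)-P(\Gamma(f(x),z))\big]>(C_1+2C_2)u\big\}.$$
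Apply Lemma C.2 with $w=\min\{u,1/n\}$, so that $n^2w=\Delta m$. By (5), $\pm R_g>C_1w$ on $A_P^\pm$. So each of these sets misses all the trials of the corresponding sign.

The constants $C_1,C_2$ do not depend on $q$. Choose $q$ with $q^s\ge C_1+4C_2$. Then (5) also gives
$$a_{j-1}(g)\le\mathrm{vol}(A_P^+)+\mathrm{vol}(A_P^-).$$
If $k=0$, both sets are empty.

**Step 3: Counting.** Fix a sign and a set of $k\ge1$ cells. The inequality defining $A_P^\pm$ is affine in the $O(k)$ coefficients of $P$. These sets therefore form a countable family of VC dimension $O(k)$, which does not depend on $g$, on $z_0$ or on the sample.

There are at most $(em/k)^k$ choices of cells. Apply Lemma B.3 with
$$\lambda_k=C_3k\big(\sqrt\Delta+\log(em/k)\big).$$
Since $\Lambda(\mathcal S)\lesssim\Delta m$, the total failure probability for this $k$ is at most $e^{-k\sqrt\Delta}$ when $C_3$ is large. The sum over $k\ge1$ and both signs is at most $4e^{-\sqrt\Delta}$.

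Outside the failure event, $\mathrm{vol}(A_P^\pm)\lesssim\lambda_k/(\Delta m)$. With $\beta=k/m$, this gives
$$a_{j-1}(g)\lesssim\Delta^{-1}\beta\big(\sqrt\Delta+\log(e/\beta)\big).$$
Now use $\beta\log(e/\beta)\le\beta y+e^{-y}$ with $y=\sqrt\Delta$, and then (6). This proves (4).

**Step 4: Summing over scales.** Let $j_1$ be the largest $j\ge j_0$ with $\Delta_j\ge\max\{1,(2C_*q^s)^2\}$. If there is none, then $n$ is bounded and the proposition is trivial. Otherwise maximality gives $u_{j_1}\lesssim\delta_n$. Also $\Delta_{j_1-i}\ge q^{di}$ for $0\le i\le j_1-j_0$.

Put $\Sigma=\sum_{j=j_0}^{j_1}u_j\,\mathbb E\sup_ga_j(g)$. Since $a_j\le1$ and $u_{j-1}=q^su_j$, inequality (4) gives
$$\Sigma\le u_{j_1}+\tfrac12\Sigma+Cu_{j_1}\sum_{i\ge0}q^{si}e^{-q^{di/2}}.$$
Thus $\Sigma\lesssim\delta_n$. Finally, $|R_g|\le2L$ and $u_{j_0}\asymp1$, so the integral in the proposition is at most $u_{j_1}+C\sum_{j=j_0}^{j_1}u_ja_j(g)$. ∎

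### C.3. The Middle Levels

**Proposition C.4.** *Let $D_I(g)$ be the volume of the reversed pairs whose interval $[f(x),f(x')]$ meets $I$. Then*
$$\mathbb E\sup_{g\in\mathcal B(L),\ g\sim f}D_I(g)\lesssim\delta_n.$$

*Proof.* Cover $I$ by $O(1)$ intervals $J^{(8)}$, and consider one of them. Put
$$\varphi(t)=\int_Zg(\Gamma(t,z))\,dz,\qquad e=|g-\varphi\circ f|\cdot\mathbf 1\{f\in J^{(4)}\}.$$
Proposition C.3 gives $\mathbb E\sup_g\int e\lesssim\delta_n$.

We next show that $\varphi$ is increasing with high probability. Suppose that the sample is $\eta$-dense, that $[t,t+\zeta]\subset J$, and that $f(x)\le t$ and $f(x')\ge t+\zeta$. By comparing nearest sample points, every $y$ with $t+C\eta<f(y)<t+\zeta-C\eta$ satisfies
$$g(x)-C\eta\le g(y)\le g(x')+C\eta.$$
The chart shows that these $y$ have volume at least $c(\zeta-2C\eta)$. Since $p_g\le L$, there are constants $c_1,c_2$ such that
$$g(x')-g(x)\ge c_1\zeta\qquad\text{whenever }\eta\le c_2\zeta.\tag{7}$$
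In particular $\varphi(t+\zeta)-\varphi(t)\ge c_1\zeta$, so $\varphi'\ge c_1$ somewhere in each subinterval of $J$ of length $\zeta$.

The derivative $\varphi'$ is Hölder continuous, uniformly in $g$. Fix a constant $\zeta\le b/8$ such that $\varphi'$ oscillates by less than $c_1$ on intervals of length $\zeta$, and put $\eta=c_2\zeta$. The sample is $\eta$-dense except with probability $Ce^{-cn}\lesssim\delta_n$, and then $\varphi$ is increasing on $J$.

On this event, (7) shows that a reversed pair whose interval meets $J^{(8)}$ has both $f$-values in $J^{(4)}$. Since $\varphi(f(x))\le\varphi(f(x'))$, such a pair satisfies
$$0\le g(x)-g(x')\le e(x)+e(x').$$
Lemma B.1 completes the proof. ∎

### C.4. The Extreme Levels

We now prove part 1. Let $f,g\in\mathcal F(L)$ with $g\sim f$. Then $D(f,g)$ is twice the volume of the reversed pairs. Write $\alpha=\alpha_+$ and $\kappa_\pm=2^{-1-\alpha_\pm}/L$. Call $\max f-f(x)$ the *depth* of $x$.

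Put $\rho_*=\delta_n^{1/(2d)}$. Since $n\rho_*^d\ge n^{d/(s+d)}$, the sample is $\rho_*$-dense except with probability $O(\delta_n)$. On this event, (1) places the common best sample point within $C\rho_*$ of the maximizers of both $f$ and $g$. We may therefore restrict attention to those $g$ whose maximizer is within $C\rho_*$ of the maximizer $x^+$ of $f$.

For each dyadic $\rho\in[\rho_*,1]$, choose a cube $Q_\rho\subset\mathcal X$ of side $\rho$ that contains all points of $\mathcal X$ within $\rho/2$ of $x^+$. Rescale $Q_\rho$ to the unit cube, and consider on it
$$f_\rho=\rho^{-\alpha}(f-\max f),\qquad g_\rho=\rho^{-\alpha}(g-\max g).$$
Both functions are bounded, by (1). Their seminorms are at most $L\rho^{s-\alpha}\le L$. By (2) and $\alpha\le d$, their densities are at most $\rho^{\alpha-d}L(C\rho^\alpha)^{d/\alpha-1}\le C$. So both lie in $\mathcal B(C)$. The rescaled sample has intensity $n\rho^d\ge1$.

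By (1), $\max f_\rho=0$ and $\min f_\rho\le-2\kappa_+$. Also, every point of depth at most $\kappa_+\rho^\alpha$ lies in $Q_\rho$. Consider the reversed pairs whose $f$-lower point has depth in $[\kappa_+(\rho/2)^\alpha,\kappa_+\rho^\alpha]$. Both points of such a pair lie in $Q_\rho$. Proposition C.4, with $\omega=2^{-\alpha}\kappa_+$, bounds the expected supremum of their volume by
$$C\rho^{2d}(n\rho^d)^{-\gamma}=C\delta_n\rho^{d(2-\gamma)}.$$
Since $\gamma<2$, the sum over dyadic $\rho$ is $O(\delta_n)$. Pairs whose lower point has depth below $\kappa_+\rho_*^\alpha$ have volume $O(\rho_*^{2d})=O(\delta_n)$.

This accounts for all reversed pairs with $f(x)\ge\max f-\kappa_+$. The same argument for $-f$ and $-g$ accounts for those with $f(x')\le\min f+\kappa_-$. Every remaining pair is counted by Proposition C.4, applied to $f\in\mathcal B(C)$ with $\omega=\min\{\kappa_+,\kappa_-\}$. This proves part 1. ∎

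### C.5. The Exchange Rate

**Upper bounds.** Lemma B.1 gives $D(f,g)\lesssim\|f-g\|_{L^1}$ for $f\in\mathcal F(L)$ and any $g$. Let $g$ be an interpolant with $\|g\|_s\le L$. If it matches $f$ on a grid of at most $T$ points with spacing $\asymp T^{-1/d}$, Lemma B.2 gives error $O(T^{-s/d})$. If it matches the $n$ offline values, (3) gives expected error $O(n^{-s/d})$. Using the better of the online and offline methods proves both upper bounds in part 2.

**Lower bounds: construction.** Fix a function $f_0\in\mathcal F(L_0)$ for some constant $L_0$, and a chart $\Gamma$ at its middle level. Choose a cube $Q$ of constant side inside $\Gamma(J^{(4)}\times[1/4,3/4]^{d-1})$. On $Q$ we have $|\partial_1f_0|\ge c$, and $f_0$ is bounded away from its extremes.

Partition $Q$ into $m\asymp h^{-d}$ cells of side $h$. Let $\chi_k$ be a rescaled copy of a fixed smooth bump, with values in $[0,1]$, supported inside cell $k$ and equal to $1$ on its central half. Put $u=c_0h^s$ and
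$$f_\theta=f_0+u\sum_k\theta_k\chi_k,\qquad\theta\in\{0,1\}^m.$$
For small $c_0$, we have $|\partial_1f_\theta|\ge c/2$ on $Q$, and the values there remain away from the extremes. Hence all $f_\theta$ lie in $\mathcal F(L)$ for a constant $L$.

Define
$$E_k=\{(x,x'):\chi_k(x)=1,\ x'\notin Q,\ f_0(x)<f_0(x')<f_0(x)+u\}.$$
These sets are disjoint. The part of the chart with $z\notin[1/4,3/4]^{d-1}$ shows that $\mathrm{vol}(E_k)\gtrsim h^du$. The order of each pair in $E_k$ under $f_\theta$ depends only on $\theta_k$, and reverses when $\theta_k$ is flipped.

**Lower bounds: indistinguishability.** Draw $\theta$ uniformly, and let $\theta^k$ be $\theta$ with bit $k$ flipped. Run a method on $f_\theta$ and on $f_{\theta^k}$, with the same design and internal randomness.

The two rankings can differ only if some sample point lies in cell $k$ and another sample point has $f_0$-value within $u$ of it. This has probability at most
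$$C\min\{nh^d,\,n^2h^{d+s}\}.$$
If the rankings agree and the run on $f_\theta$ never queries cell $k$, the two runs coincide. Averaged over $k$, the probability of querying cell $k$ is at most $T/m$.

Choose $h$ so that $m\asymp n_{\rm eff}+T$, with a sufficiently large constant. Then, on average over $k$, the runs coincide with probability at least $1/2$. When they do, the fractions of $E_k$ that the common output misorders under $\theta$ and under $\theta^k$ sum to at least $1$. Since $\theta^k$ is also uniform,
$$\mathbb E\,D(f_\theta,\hat g)\gtrsim mh^du\asymp(n_{\rm eff}+T)^{-s/d}.$$
With values, the offline data differ with probability at most $nh^d$, and the same argument applies with $m\asymp n+T$. ∎

## D. Proof of Theorem 5.2

On $\mathcal P(L)$, the regret of $\hat x$ is comparable to $|\hat x-x_f|^2$. Put $\rho_n=n^{-2/(s+2d-2)}$, so that the claimed rate is $\rho_n^{2(s-1)}$.

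### D.1. Upper Bounds

**Reduction to the gradient.** Let $g\in\mathcal P(L)$ be consistent. Its Hessian at $x_g$ is at most $-(2/L)\,\mathrm{Id}$. Since $s>2$, the Hessian is at most $-(1/L)\,\mathrm{Id}$ on a ball of constant radius about $x_g$.

If the sample is $\eta$-dense, the common best sample point is within $C\eta$ of both $x_f$ and $x_g$. Take $\eta$ to be a small constant. Except with probability $Ce^{-cn}$, the point $x_f$ then lies in that ball for every such $g$, and
$$|x_g-x_f|\le L|\nabla g(x_f)|.\tag{8}$$
If $g$ interpolates the values, (3) with $r=g-f$ now gives the value-based rate. For ranks, it remains to prove
$$\mathbb E\sup_{g\sim f,\ \|g\|_s\le L}|\nabla g(x_f)|^2\lesssim\rho_n^{2(s-1)}.\tag{9}$$

**Removing the unknown link.** After an affine change of coordinates with bounded distortion, and subtraction of a constant, we may assume that $x_f=0$, $f(0)=0$ and $\nabla^2f(0)=-2\,\mathrm{Id}$. Let $\mathcal V$ be the space of polynomials of degree at most $\ell$ that have mean zero on every sphere centered at $0$.

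A homogeneous polynomial of odd degree at most $\ell$ lies in $\mathcal V$. One of degree $2j\le\ell$ is a multiple of $|x|^{2j}$ plus an element of $\mathcal V$. The Taylor expansion of $(-f)^j$ begins with $|x|^{2j}$. Subtracting multiples of $(-f)^j$ from $g$, in increasing order of $j$, therefore gives
$$g(x)=\varphi(f(x))+P(x)+O(|x|^s).$$
Here $P\in\mathcal V$, and $\varphi$ is a polynomial of degree at most $\ell/2$ with bounded coefficients. In particular, $\nabla g(0)=\nabla P(0)$.

Let $\rho\le\rho_0$, where $\rho_0$ is a small constant, and put $\epsilon=\rho^{s-2}$. For $|y|\le2$, define $F(y)=\rho^{-2}f(\rho y)$, and define $G$ and $\tilde P$ from $g$ and $P$ in the same way. Then
$$G=\Phi\circ F+\tilde P+O(\epsilon),\tag{10}$$
where $\Phi$ is $C$-Lipschitz on the range of $F$. Let $M=\sup_{|y|\le2}|\tilde P(y)|$. Then $\tilde P$ is $CM$-Lipschitz and $|\nabla g(0)|\lesssim\rho M$.

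By equivalence of norms, $|\tilde P|\ge cM$ somewhere in the annulus $1/2\le|y|\le1$. Since $\tilde P$ has mean zero on spheres, the annulus contains points with
$$|y|=|y'|,\qquad\tilde P(y)-\tilde P(y')\ge cM.$$
Suppose that the rescaled sample contains points $Y,Y'$ such that
$$|Y-y|\le\eta',\quad|Y'-y'|\le\eta',\quad0<F(Y')-F(Y)\le2\epsilon,\tag{11}$$
where $\eta'$ is a small constant. Consistency and (10) give
$$0\ge G(Y)-G(Y')\ge cM/2-C\epsilon.$$
Hence $M\lesssim\epsilon$ and $|\nabla g(0)|\lesssim\rho^{s-1}$.

**Existence of the near ties.** Take a finite $\eta'/2$-net of the pairs $(y,y')$ in the annulus with $|y|=|y'|$. It suffices to obtain (11), with radius $\eta'/2$, for each pair in the net. This event does not depend on $g$.

For small $\rho_0$, the function $F$ is uniformly close to $-|y|^2$ in $C^1$. So the images under $F$ of Lebesgue measure on the two balls have densities at least $c$ on a common interval of length $c$.

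Put $N=n\rho^d$ and $w=\min\{\epsilon,1/N\}$. The common interval contains at least $c/w$ disjoint pairs of adjacent bins of width $w$. Independently for each pair of bins, with probability at least $c(Nw)^2$, the first ball has a sample point with value in the lower bin and the second has one with value in the upper bin. So (11) holds for all $(y,y')$ except with probability
$$C\exp(-c\min\{N^2\epsilon,N\}).$$

Take $\rho=\lambda\rho_n$ with $\lambda\ge1$. Then $N^2\epsilon=\lambda^{s+2d-2}$ and $N\ge\lambda^d$. Consequently,
$$\mathbb P\Big\{\sup_g|\nabla g(0)|>C(\lambda\rho_n)^{s-1}\Big\}\le Ce^{-c\lambda^d}$$
whenever $\lambda\rho_n\le\rho_0$. For larger $\lambda$ the event is empty once $C$ is large, because gradients are bounded. Integrating the tail proves (9).

### D.2. Lower Bounds

Place the origin at the center of $\mathcal X$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in the unit ball and equal to $1$ on the ball of radius $1/2$. For small constants $c_0$ and $\rho\le1/2$, define
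$$f_\pm(x)=-|x|^2\pm c_0\rho^{s-1}x_1\chi(x/\rho).$$
Both Hessians are at most $-\mathrm{Id}$, and the maximizers are $\pm(c_0\rho^{s-1}/2)e_1$. So $f_\pm\in\mathcal P(L)$. The two regrets of any point sum to at least $c\rho^{2(s-1)}$.

The two functions can order a pair differently only if one of its points has norm below $\rho$ and
$$\big||x|^2-|x'|^2\big|\le c_0\rho^{s-1}(|x|+|x'|).$$
The last condition means that $\big||x|-|x'|\big|\le c_0\rho^{s-1}$. Such pairs have volume $O(\rho^{s+2d-2})$. For $\rho=c\rho_n$, the two rankings therefore agree with probability at least $1/2$. For $\rho=cn^{-1/d}$, the ball of radius $\rho$ contains no sample point with probability at least $1/2$, and then all the values agree. Both lower bounds follow. ∎

## E. Proof of Theorem 5.3

### E.1. Upper Bounds

Since $\nabla f(x_f)=0$ and $s\ge2$, the regret of the best sample is at most $C\min_i|X_i-x_f|^2$. Its expectation is $O(n^{-2/d})$.

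With values, maximize any interpolant $g$ with $\|g\|_s\le L$. Take a dyadic $h\asymp(\log n/n)^{1/d}$, with a large constant. Except with probability $O(n^{-s/d})$, Lemma B.2 applies to $g-f$ on every dyadic cube of side $h$. The regret is then at most $2\sup|f-g|\lesssim h^s$.

### E.2. Lower Bound

Fix an integer $k$ with $2k\ge s$, and disjoint closed balls $B_1,B_2$ in the interior of $\mathcal X$, with centers $y_1,y_2$. Choose a smooth $f_0$ such that
$$f_0=-|x-y_1|^2\ \text{on }B_1,\qquad f_0=-|x-y_2|^{2k}\ \text{on }B_2,\qquad f_0\le-c\ \text{elsewhere}.$$
Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi(0)=1$, $\chi=0$ on $(-\infty,-1]$ and $|\chi'|\le2$. For small $\epsilon$, the maps
$$\psi_\pm(t)=t\pm(\epsilon/4)\chi(t/\epsilon)$$
are strictly increasing and equal the identity for $t\le-\epsilon$.

Let $f_\pm=\psi_\pm\circ f_0$ on $B_2$, and $f_\pm=f_0$ elsewhere. The perturbation is $\epsilon$ times a fixed smooth bump rescaled to width $\epsilon^{1/(2k)}$. Its Hölder norm is $O(\epsilon^{1-s/(2k)})=O(1)$, so $f_\pm\in\mathcal H(L)$.

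The set $B_1\cap\{f_0\ge-\epsilon\}$ has volume $C\epsilon^{d/2}$. For $\epsilon=cn^{-2/d}$, it contains no sample point with probability at least $1/2$. On that event $f_\pm=\psi_\pm\circ f_0$ at every sample point, so the two rankings agree.

Under $f_+$, every point outside $B_2$ has regret at least $\epsilon/4$. Under $f_-$, every point of $B_2$ has regret at least $\epsilon/4$. Any method with ranks therefore has expected regret at least $\epsilon/16$ on one of the two functions. ∎
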